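# NEWTON'S METHODS OUTSIDE THE BALL OF CONVERGENCE: THE COMPLEXITY EXPONENT AT A FIXED CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the number of evaluations needed to reach the ball of convergence of Newton's method from a distance of $\Lambda$ radii, for equations in $\ell_2$ given by a bi-Lipschitz bijection with condition number $\kappa>1$ and Lipschitz derivative. In the worst case this number lies between two fractional powers of $\Lambda$. The exponent has the exact order $\kappa-1$ as $\kappa\to1$, and it is $1-\kappa^{-\Theta(1)}$ as $\kappa\to\infty$. The lower bounds hold for all methods, including randomized ones that use derivatives of every order. The upper bounds combine Newton steps with extrapolation and only need an $\omega$-conditioned derivative. The one for large $\kappa$ extends to variational inclusions on a Hilbert space with a single-valued Lipschitz solution map.

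2020 *Mathematics Subject Classification*: 65J15, 65Y20, 47H04, 49J53.

*Key words and phrases*: Newton's method, variational inclusions, $\omega$-condition, bi-Lipschitz map, oracle complexity.

**1. Introduction.** We study the cost of solving the variational inclusion

$$0\in f(x)+G(x), \tag{1.1}$$

where $X,Y$ are Banach spaces, $f:X\to Y$ is Fréchet differentiable and $G:X\to2^Y$ has closed graph. Newton's method for (1.1) is

$$0\in f(x_k)+\nabla f(x_k)(x_{k+1}-x_k)+G(x_{k+1}). \tag{1.2}$$

Dontchev [4] obtained its local quadratic convergence under Aubin continuity when $\nabla f$ is Lipschitz. Argyros and Hilout [1] replaced the Lipschitz condition by

$$\|\nabla f(x)-\nabla f(x')\|\le\omega(\|x-x'\|), \tag{1.3}$$

with $\omega$ nondecreasing. They found linearly convergent Newton sequences on a ball whose radius $\delta$ satisfies $M\omega(\delta)<1/2$, where $M$ is the Aubin constant. In their result the smoothness of $f$ serves to fix a length, the radius of convergence.

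We ask whether this length limits only Newton's method, or every method. Suppose that the problem is well conditioned everywhere: $f$ is $K$-Lipschitz, and $(f+G)^{-1}$ is single-valued and $M$-Lipschitz. Put $\kappa=MK$, and let the initial residual place the solution within $\Lambda$ radii of the starting point.

Damping or continuation reaches the ball of convergence in $O(\Lambda)$ steps; see [8, 11], and [5] for continuation of inclusions. On the other hand, a strongly monotone Lipschitz equation with a fixed ratio of constants needs only $O(\log\Lambda)$ steps of a contraction, whatever its smoothness. One might expect the same of all well-conditioned equations, or at least of nearly isometric ones.

Neither order is the true one. Let $N(\kappa,\Lambda)$ be the worst-case number of evaluations used by the best method for equations in $\ell_2$ with Lipschitz derivative (see Section 2). We prove that, with absolute constants $c,C>0$ and for all $\Lambda\ge1$,

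$$c\,\Lambda^{c(\kappa-1)}\le N(\kappa,\Lambda)\le C(1+\log\Lambda)\,\Lambda^{C(\kappa-1)}\qquad(1<\kappa\le2), \tag{1.4}$$

$$\kappa^{-C}\Lambda^{1-\kappa^{-c}}\le N(\kappa,\Lambda)\le C\,\Lambda^{1-c\kappa^{-2}}\qquad(\kappa>2). \tag{1.5}$$

The lower bounds are the main result, and they already apply to the task of halving the residual. Hence for no $\kappa>1$ is there a method whose rate of convergence depends on $\kappa$ alone.

If $\kappa$ varies as $\Lambda\to\infty$, then $N=\Lambda^{o(1)}$ exactly when $\kappa\to1$, and $N=\Lambda^{1-o(1)}$ exactly when $\kappa\to\infty$. Once $\kappa$ exceeds a fixed power of $\log\Lambda$, ordinary continuation is optimal up to a power of $\log\Lambda$. We do not determine the best power of $\kappa$ in the exponents of (1.5).

Lower bounds for methods with higher derivatives are known for smooth minimization [3], fixed point problems [6] and monotone variational inequalities [14]. Yudin and Gasnikov [13] give lower bounds for methods of Gauss–Newton type, using systems built on one scalar equation. We know of no published lower bound like those in (1.4) and (1.5) for bijections with a fixed condition number.

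We use the resisting oracle of Nemirovski and Yudin [9] and the notion of a zero-chain [3], that is, a map revealing one new coordinate per evaluation. The difficulty is to make a long chain invertible without letting its condition number grow. We arrange planar diffeomorphisms in a binary tree and impose weighted inequalities that pass from one level to the next without loss.

Three further ideas are borrowed. The slow spiral in Proposition 3.3 is John's example [7]. Lemma 2.2 is a quantitative form of the reflection proof of the Mazur–Ulam theorem [12]. Theorem 4.2 rests on the principle that a Lipschitz curve in a Hilbert space is nearly affine at most scales (see [2]).

We denote by $\mathbb B_r(x)$ the closed ball, by $|\cdot|$ the Euclidean norm and by $e_k$ the coordinate vectors. The letters $c,C$ stand for positive absolute constants, which may change from line to line.

**2. Preliminaries and assumptions.** We start with Hadamard's theorem and an estimate for nearly isometric maps.

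LEMMA 2.1 (see [10, Theorem 5.3.10]). *Let $\Phi:\mathbb R^n\to\mathbb R^n$ be of class $C^1$, with $\nabla\Phi(x)$ invertible and $\|\nabla\Phi(x)^{-1}\|\le\mu$ for all $x$. Then $\Phi$ is a diffeomorphism of $\mathbb R^n$, and so $\Phi^{-1}$ is $\mu$-Lipschitz.*

LEMMA 2.2. *Let $\kappa=1+\varepsilon$ with $0<\varepsilon\le1$, and let $f:X\to Y$ be a bijection with $\|x-x'\|\le\|f(x)-f(x')\|\le\kappa\|x-x'\|$. Then, for $x,\xi\in X$ and integers $k\ge1$,*

$$\big\|2^{-k}\big(f(x+2^k\xi)-f(x)\big)-\big(f(x+\xi)-f(x)\big)\big\|\le16k\varepsilon\|\xi\|. \tag{2.1}$$

*Proof.* Fix $a,b\in X$. Let $S$ and $S'$ be the point reflections in $z=(a+b)/2$ and $z'=(f(a)+f(b))/2$. Put $g_0=f^{-1}S'f$ and $g_{i+1}=g_i^{-1}Sg_i$. Each $g_i$ is a $\kappa^{2^i}$-Lipschitz involution exchanging $a$ and $b$. Hence $D_i=\|g_i(z)-z\|$ satisfies

$$D_0\ge2\kappa^{-1}\|f(z)-z'\|,\qquad D_{i+1}\ge2\kappa^{-2^i}D_i,\qquad D_i\le\kappa^{2^i}\|a-b\|.$$

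Thus $\|f(z)-z'\|\le2^{-i-1}\kappa^{2^{i+1}}\|a-b\|$. Choosing $1/2<2^i\varepsilon\le1$ gives $\|f(z)-z'\|\le8\varepsilon\|a-b\|$. Apply this with $a=x$ and $b=x+2^{l+1}\xi$, divide by $2^l$, and sum over $0\le l<k$. ■

Write $F=f+G$. We make the following assumptions.

- (H0) $\|\nabla f(x)\|\le K$ on $X$.
- (H1) Condition (1.3) holds on $X$.
- (H2) The map $g=F^{-1}$ is single-valued and $M$-Lipschitz on $Y$, and $\delta>0$ satisfies $M\omega(\delta)\le1/4$.

Assumption (H2) is stronger than Aubin continuity. This strengthens the lower bounds and restricts the upper ones. Given $x_0$ and $y_0\in F(x_0)$, we put

$$\kappa=MK,\qquad\Lambda=M\|y_0\|/\delta,\qquad\rho=\delta/(4M).$$

We enlarge $K$ if necessary so that $\kappa\ge1$.

LEMMA 2.3. *Assume* (H1) *and* (H2). *If $y\in F(x)$ and $\|y-b\|\le2\rho$, then*

$$b\in f(x)+\nabla f(x)(x^+-x)+G(x^+) \tag{2.2}$$

*has exactly one solution $x^+\in\mathbb B_\delta(x)$. With $E(z)=f(z)-f(x)-\nabla f(x)(z-x)$, the point $y^+=b+E(x^+)$ belongs to $F(x^+)$, and $\|y^+-b\|\le\|y-b\|/3$.*

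*Proof.* The solutions of (2.2) are the fixed points of $z\mapsto g(b+E(z))$. This map is $1/4$-Lipschitz on $\mathbb B_\delta(x)$, and there

$$\|g(b+E(z))-x\|\le M\|b-y\|+\|z-x\|/4\le\delta.$$

Its fixed point satisfies $\|x^+-x\|\le\frac43M\|b-y\|$, and $\|E(x^+)\|\le\|x^+-x\|/(4M)$. ■

We say that a method *reaches the Newton ball* when it finds $x$ and $y\in F(x)$ with $\|y\|\le\rho$. From there (1.2) converges, dividing the residual by at least $3$ at each step. Moving $b$ from $y_0$ to $0$ in steps of length at most $\rho$ reaches the ball in $\lceil4\Lambda\rceil$ steps. This is ordinary continuation.

For equations with Lipschitz derivative we can translate and rescale so that $x_0=0$ and $M=\delta=1$. Accordingly, let $\mathcal E(\kappa,\Lambda)$ be the class of differentiable bijections $f:\ell_2\to\ell_2$ such that $\|f(0)\|\le\Lambda$ and

$$\|x-x'\|\le\|f(x)-f(x')\|\le\kappa\|x-x'\|,\qquad\|\nabla f(x)-\nabla f(x')\|\le\tfrac14\|x-x'\|.$$

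A *method* produces random points $x^1,x^2,\dots$, each determined by a random seed and the germs of $f$ at the preceding points. Each point counts as one evaluation. The constants of the problem are known, and for inclusions so is $G$. The methods of Section 4 are deterministic and use only $f$ and $\nabla f$.

Finally, $N(\kappa,\Lambda)$ is the least $n$ for which some method achieves $\min_{t\le n}\|f(x^t)\|\le1/4$ with probability at least $1/2$, for every $f\in\mathcal E(\kappa,\Lambda)$.

**3. Complexity analysis.** Our main result gives the left-hand inequalities in (1.4) and (1.5).

THEOREM 3.1. *There are absolute constants $c,C>0$ with the following property. For $\kappa>1$ and $\Lambda\ge1$, put*

$$n_*=\begin{cases}c\,\Lambda^{c(\kappa-1)}&\text{if }\kappa\le2,\\ \kappa^{-C}\Lambda^{1-\kappa^{-c}}&\text{if }\kappa>2.\end{cases}$$

*For every method there is a $C^\infty$ map $f\in\mathcal E(\kappa,\Lambda)$ with $\|f(0)\|\ge1$ such that, with probability at least $0.99$,*

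$$\|f(x^t)\|\ge\tfrac12\|f(0)\|\qquad\text{for all }t<n_*.$$

The proof rests on three propositions. Let $R\ge2$, $A,B\ge1$ and $0<r,\eta\le1$. Put $p(t)=1$ for $|t|\le1$ and $p(t)=A$ for $|t|>1$. A *node* is a $C^\infty$ map $h:\mathbb R^2\to\mathbb R^2$, written $(v,u)\mapsto(w,q)$, with $\|\nabla^2h\|\le B$ and the following properties.

- (N1) $h(v,u)=(v,u)$ if $|v|\le1$ and $|u|\le r$.
- (N2) Wherever $|w|>R$, we have $|u|>1$, $dw=du$ and $\partial_uq=0$.
- (N3) At every point, as quadratic forms,

$$dw^2+\eta\,dq^2\le p(v)\,dv^2+p(u)\,du^2,\qquad dw^2+\frac{dq^2}{\eta}\ge\frac{dv^2}{p(v)}+\frac{du^2}{p(u)}.$$

Thus an input in $[-1,1]$, which may already be distorted, is passed to $w$ with no further loss. An input outside $[-1,1]$ will be a translate of a single coordinate, and there the node has room to bend.

PROPOSITION 3.2. *Let $h$ be a node, $\mu=(A/\eta)^{1/2}$ and $n=2^j$. There is a $C^\infty$ diffeomorphism $\Phi$ of $\mathbb R^n$ such that:*

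(a) *$\Phi$ and $\Phi^{-1}$ are $\mu$-Lipschitz, and $\nabla\Phi$ is $2B\mu^2$-Lipschitz.*

(b) *If $|x_n|\le1$, the first coordinate of $\Phi(x)$ has modulus at most $R^j$.*

(c) *On $Z_i=\{x:|x_l|\le r\text{ for all }l\ge i\}$, $1\le i\le n$, the vector $\Phi(x)-x$ depends only on $x_1,\dots,x_i$ and lies in the span of $e_1,\dots,e_i$. On $Z_1$ it vanishes.*

*Proof.* Let $\Phi_0$ be the identity of $\mathbb R$. For $j\ge1$, split $x=(x',x'')$ into halves and write $\Phi_{j-1}(x')=(v,z')$ and $\Phi_{j-1}(x'')=(u,z'')$, with $v,u\in\mathbb R$. Define

$$\Phi_j(x)=(w,z',q,z''),\qquad(w,q)=R^{j-1}h(v/R^{j-1},u/R^{j-1}),$$

and abbreviate $\Phi=\Phi_j=(w,z)$. Induction with (N2) gives

$$|w|>R^j\ \Longrightarrow\ |x_n|>1,\quad dw=dx_n,\quad\partial z/\partial x_n=0. \tag{3.1}$$

This proves (b).

We next claim that

$$dw^2+\eta|dz|^2\le A|dx|^2,\qquad dw^2+\eta^{-1}|dz|^2\ge A^{-1}|dx|^2. \tag{3.2}$$

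This is clear for $j=0$. At any level, (3.1) and (3.2) imply

$$p(w/R^j)\,dw^2+\eta|dz|^2\le A|dx|^2,\qquad\frac{dw^2}{p(w/R^j)}+\frac{|dz|^2}{\eta}\ge\frac{|dx|^2}{A}. \tag{3.3}$$

Indeed, if $|w|>R^j$, apply (3.2) to the tangent vector with its last coordinate set to zero, and add $A\,dx_n^2$ or $dx_n^2/A$ to both sides. Adding (3.3) for the two halves and using (N3) gives (3.2) at the next level. So the singular values of $\nabla\Phi_j$ lie in $[1/\mu,\mu]$, and Lemma 2.1 applies.

Put $|(w,z)|_\eta^2=w^2+\eta|z|^2$, and let $L_j$ be the least constant with $|\nabla^2\Phi_j[\xi,\xi]|_\eta\le L_j|\xi|^2$ everywhere. Let dots denote derivatives along $x+t\xi$. The second derivative of $\Phi_j$ is the sum of two terms.

- The term containing $\nabla^2h$ has $|\cdot|_\eta$-norm at most $R^{1-j}B(\dot v^2+\dot u^2)\le R^{1-j}AB|\xi|^2$.
- The other term consists of $\nabla h\,(\ddot v,\ddot u)$, $\ddot z'$ and $\ddot z''$. By (3.1), $\ddot v=0$ wherever $|v|>R^{j-1}$, and likewise for $u$. Hence (N3) bounds the squared norm of this term by $|(\ddot v,\ddot z')|_\eta^2+|(\ddot u,\ddot z'')|_\eta^2\le L_{j-1}^2|\xi|^4$.

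Therefore $L_j\le L_{j-1}+R^{1-j}AB$, and $L_j\le2AB$. A symmetric bilinear map on a Euclidean space attains its norm on the diagonal, so $\|\nabla^2\Phi_j\|\le2AB\eta^{-1/2}\le2B\mu^2$. This proves (a).

For (c), argue by induction and let $x\in Z_i$. If $i\le n/2$, then $\Phi_{j-1}(x'')=x''$, so $|u|\le r$, while $|v|\le R^{j-1}$ by (b). By (N1), $\Phi_j(x)=(\Phi_{j-1}(x'),x'')$, and (c) follows. If $i>n/2$, then $v$ and $u$ depend only on $x_1,\dots,x_i$, and the node changes only the coordinates numbered $1$ and $n/2+1$. Again (c) follows. ■

We now construct two families of nodes. Fix a nonincreasing $C^\infty$ function $\zeta$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. In both constructions $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant.

PROPOSITION 3.3. *There is a node with $r=\eta=1$, $A=1+C\varepsilon$, $B=C$ and $R=3e^{1/\varepsilon}+3$.*

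*Proof.* Identify $(v,u)$ with $z=v+iu$. Put

$$\vartheta(t)=\tfrac\pi2\big(1-\zeta(\varepsilon\log(t/3))\big),\qquad h_0(z)=e^{-i\vartheta(|z|)}z.$$

Then $h_0(z)=z$ for $|z|\le3$, and $h_0(z)=-iz$ for $|z|\ge R-3$. Its derivative is within $O(\varepsilon)$ of a rotation, and its second and third derivatives are $O(\varepsilon)$.

Let $\gamma$ be the restriction of $h_0$ to the real axis, and put

$$T(v+iu)=\gamma(v)+iu\,\gamma'(v)/|\gamma'(v)|.$$

The vector $\partial_uT$ has length $1$ and is orthogonal to $\partial_vT$. On the real axis, $T=h_0$ and $\nabla T-\nabla h_0=O(\varepsilon)$. On the strip $|u|\le2$, both maps have second derivatives $O(\varepsilon)$. Hence

$$D(z)=\zeta(|u|-1)\big(T(z)-h_0(z)\big)$$

has $C^2$ norm $O(\varepsilon)$. It vanishes unless $|u|\le2$ and $2\le|v|\le R-3$. Set

$$h(z)=h_0(z)+D(z)+iD(-iz).$$

Then $h=T$ for $|u|\le1$, and $h(z)=iT(-iz)$ for $|v|\le1$. In particular, $h$ is the identity on $[-1,1]^2$, which gives (N1).

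The singular values of $\nabla h$ are $1+O(\varepsilon)$. Whenever one variable lies in $[-1,1]$, the corresponding partial derivative is a unit vector orthogonal to the other one. This gives (N3). Finally, $|w|>R$ forces $|z|>R-1$, where $h(v,u)=(u,-v)$. This gives (N2). ■

The next node has $R$ close to $2$. On the square $[-1,1]^2$, condition (N3) forces $|\nabla w|=1$. We therefore take for $w$ the normal coordinate of an S-shaped curve, chosen so that $|w-u|$ barely exceeds $1$.

PROPOSITION 3.4. *There is an absolute constant $C_1$ and a node with $r=\varepsilon$, $A=B=1/\eta=\varepsilon^{-C_1}$ and $R=2+8\varepsilon$.*

*Proof.* We write $a\preceq b$, or $b\succeq a$, if $a\le\varepsilon^{-C}b$ for an absolute constant $C$.

*Step 1: the central part.* Put $\ell=1+3\varepsilon$. Let $\varphi$ be the smooth even function with $\varphi(0)=0$ and

$$\varphi'(q)=\big(1-\zeta(q/\varepsilon-1)\big)/\ell\qquad(q\ge0).$$

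Let $q_*>0$ solve $\varphi(q_*)=\pi/2$; then $q_*<2$. For $|q|<q_*$ consider the odd map

$$v=w\cos\varphi(q)-\int_0^q\sin\varphi,\qquad u=w\sin\varphi(q)+\int_0^q\cos\varphi. \tag{3.4}$$

Suppose $|v|\le1+2\varepsilon$. For $q\ge0$ we have $\int_0^q\sin\varphi\ge\ell(1-\cos\varphi(q))$, so

$$(w+\ell)\cos\varphi\ge v+\ell\ge\varepsilon. \tag{3.5}$$

It follows that $1+w\varphi'\ge\varepsilon/\ell$, and by symmetry this also holds for $q\le0$.

For fixed $v$, the first equation in (3.4) determines $w$ as a function of $q$. Then $du/dq=(1+w\varphi')/\cos\varphi>0$, and (3.5) shows that $u\to\pm\infty$ as $q\to\pm q_*$. Thus (3.4) has a smooth odd inverse $(w_0,q_0)$ on the strip $|v|\le1+2\varepsilon$. It is the identity for $|u|\le\varepsilon$. Writing $\varphi=\varphi(q_0)$ and $m=1/(1+w_0\varphi'(q_0))$, we have

$$dw_0=\cos\varphi\,dv+\sin\varphi\,du,\qquad dq_0=m(-\sin\varphi\,dv+\cos\varphi\,du). \tag{3.6}$$

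The function $w_0-u=w_0(1-\sin\varphi)-\int_0^{q_0}\cos\varphi$ decreases in $u$. Since $w_0\cos\varphi$ is bounded, its limits as $u\to\pm\infty$ are $\mp\int_0^{q_*}\cos\varphi$. This integral is at most $\ell+2\varepsilon$, so

$$|w_0-u|\le1+5\varepsilon. \tag{3.7}$$

On the rectangle $|v|\le1+2\varepsilon$, $|u|\le2$, we therefore have

$$|w_0|\le4,\qquad1/5\le m\le\ell/\varepsilon,\qquad\cos\varphi\ge\varepsilon/6,\qquad1-\sin\varphi\succeq1.$$

The first and second derivatives of $(w_0,q_0)$ have norm $\preceq1$ there. If moreover $|u|\ge1$, then

$$\varphi\ge1/6,\qquad m\le2. \tag{3.8}$$

The first inequality follows from $|u|\le4\varphi+|q_0|\le(4+\ell)\varphi+2\varepsilon$. The second follows from (3.7), which gives $w_0\ge-5\varepsilon$ for $u\ge1$, and from symmetry.

*Step 2: extension to all $v$.* For $v\ge0$ and $|u|\le2$, put

$$\chi(v)=\zeta\Big(\frac{v-1}{\varepsilon}\Big),\qquad\theta(v)=\chi(v-\varepsilon),\qquad\lambda(v)=\frac1{10}\int_0^v(1-\chi),\qquad Q=q_0+2.$$

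Note that $0<Q<4$, and that $\theta=1$ and $\theta'=0$ wherever $\chi>0$. Define

$$\bar w=u+1+6\varepsilon-\varepsilon^2\Big(\tfrac12\theta^2Q+\int_v^\infty\theta\lambda'\Big),$$

$$w_1=\chi w_0+(1-\chi)\bar w,\qquad q_1=\theta Q-\lambda-2.$$

Terms with a factor $\chi$ or $\theta$ are zero for $v\ge1+2\varepsilon$. For $0\le v\le1$ we have $(w_1,q_1)=(w_0,q_0)$, so the odd extension to $\mathbb R\times[-2,2]$ is smooth. By (3.7), $\bar w\ge w_0$ and

$$|w_1-u|\le1+6\varepsilon. \tag{3.9}$$

Let $\nu=\lambda'-\theta'Q\ge\lambda'\ge0$. For $v\ge0$, differentiation gives

$$\begin{aligned}
\partial_uq_1&=\theta m\cos\varphi,\qquad-\partial_vq_1=\theta m\sin\varphi+\nu,\\
\partial_uw_1&=\chi\sin\varphi+(1-\chi)\big(1-\tfrac12\varepsilon^2\theta^2m\cos\varphi\big),\\
\partial_vw_1&=\chi\cos\varphi+(1-\chi)\varepsilon^2\theta\big(\tfrac12\theta m\sin\varphi+\nu\big)-\chi'(\bar w-w_0).
\end{aligned}$$

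All four quantities are nonnegative, and

$$\partial_vw_1+\partial_uq_1\preceq\theta,\qquad1-\partial_uw_1\succeq\theta^2. \tag{3.10}$$

Let $\Delta_1=\partial_vw_1\,\partial_uq_1-\partial_uw_1\,\partial_vq_1$ be the Jacobian determinant. Dropping the nonnegative term that contains $\chi'$, we obtain

$$\Delta_1-|\partial_vq_1|\ge\chi(1-\sin\varphi)(m-\lambda')+\tfrac12(1-\chi)\varepsilon^2\theta^2m\nu\cos\varphi\succeq\theta^2. \tag{3.11}$$

Here we used $m-\lambda'\ge1/10$, $\nu\ge(1-\chi)/10$ and $\chi+(1-\chi)^2\ge3/4$. At each point either $\theta=1$ or $\nu\ge1/10$, so $\Delta_1\succeq1$. Also, (3.8) gives

$$\partial_uw_1\ge c,\qquad-\partial_vq_1\ge c\qquad(1\le|u|\le2). \tag{3.12}$$

These estimates extend to $v\le0$, with $\theta=\theta(|v|)$, because the derivative of an odd map is even.

*Step 3: extension to all $u$.* For $u\ge0$ and $v\in\mathbb R$, put $\sigma(u)=\int_0^u\chi$ and

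$$w=\theta(u)\,w_1(v,u)+(1-\theta(u))(u+1+6\varepsilon),\qquad q=q_1(v,\sigma(u)).$$

Let $h=(w,q)$ be the odd extension to the plane. It is smooth and equals $(w_1,q_1)$ for $|u|\le1$, so (N1) holds. For $|u|\le1+2\varepsilon$, (3.9) gives $|w|\le2+8\varepsilon$. For larger $|u|$ we have $dw=du$ and $\partial_uq=0$. This proves (N2).

The first and second derivatives of $h$ have norm $\preceq1$. For $u\ge1$ we have $\partial_vw,\partial_uq\ge0$, while (3.9) and (3.12) give $\partial_uw\ge c$ and $-\partial_vq\ge c$. Hence $\Delta=\det\nabla h\succeq1$ everywhere, and $\|(\nabla h)^{-1}\|\preceq1$.

*Step 4: verification of* (N3). Take $A=1/\eta=\varepsilon^{-C_1}$ with $C_1$ large. Where $|v|,|u|>1$, (N3) follows from the bounds on $\nabla h$ and its inverse. Where $|v|,|u|\le1$, it follows from (3.6), which gives $dw^2+m^{-2}dq^2=dv^2+du^2$.

For the remaining regions we use an elementary fact. Suppose a matrix $(a_{kl})$ has norm $\preceq1$ and $a_{12}^2+a_{21}^2\preceq1-|a_{11}|$. Then, for $C_1$ large,

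$$(a_{11}s+a_{12}t)^2+A^{-1}(a_{21}s+a_{22}t)^2\le s^2+At^2. \tag{3.13}$$

Indeed, if $|a_{11}|<1$, the first square is at most $|a_{11}|s^2+a_{12}^2t^2/(1-|a_{11}|)$, and the second is at most $2a_{21}^2s^2+2a_{22}^2t^2$. If $|a_{11}|=1$, the matrix is diagonal.

When exactly one input lies in $[-1,1]$, list that input first. The two inequalities in (N3) are then (3.13) for $\nabla h$ and for its inverse.

If $|u|\le1<|v|$, the leading entries of these matrices are $\partial_uw$ and $|\partial_vq|/\Delta$. Up to sign, the off-diagonal entries are $\partial_vw$, $\partial_uq$ and their quotients by $\Delta$. So (3.10) and (3.11) give what is needed.

If $|v|\le1<u$, it suffices to bound both leading entries by $1-c$. By (3.8), the first is $\partial_vw=\theta(u)\cos\varphi\le\cos(1/6)$. The second is $\partial_uq/\Delta$, which vanishes for $u\ge1+\varepsilon$. For $1<u<1+\varepsilon$, let $\tilde\varphi$ be the value of $\varphi$ at $(v,\sigma(u))$. By (3.6) and (3.8), $\tilde\varphi\ge1/6$ and $|\varphi-\tilde\varphi|\le2\varepsilon$. Hence

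$$\frac{\partial_uq}{\Delta}=\frac{\chi(u)\cos\tilde\varphi}{\chi(u)\cos\varphi\cos\tilde\varphi+\sin\varphi\sin\tilde\varphi}\le\frac{\cos\tilde\varphi}{\cos(\varphi-\tilde\varphi)}\le\frac{\cos(1/6)}{\cos2\varepsilon}\le1-c.$$

The case $u<-1$ is symmetric. ■

*Proof of Theorem 3.1.* Take a node with $\mu^2=A/\eta\le\kappa$, and put $\beta=1/\log_2R\le1$. We first prove the assertion with $n_*$ replaced by

$$\Lambda^\beta/(32B\mu^4). \tag{3.14}$$

If $\Lambda<16B\mu^4$, this number is less than $1$, and $f(x)=x-e_1$ will do. Otherwise let $j$ be the largest integer with $16B\mu^4R^j\le\Lambda$. Then $n=2^j$ is at least (3.14).

Given indices $1=k_1<\dots<k_n$, let $\tilde\Phi:\ell_2\to\ell_2$ act as the map $\Phi$ of Proposition 3.2 on these coordinates, and as the identity on the others. Put

$$s=8B\mu^3,\qquad f(x)=s\mu\big(\tilde\Phi(x/s)-2R^je_1\big).$$

By (a) and (c), $f\in\mathcal E(\kappa,\Lambda)$ and $\|f(0)\|=16B\mu^4R^j$. By (b),

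$$|x_{k_n}|\le s\ \Longrightarrow\ \|f(x)\|\ge\tfrac12\|f(0)\|. \tag{3.15}$$

We choose the indices successively. Let $\Omega_0$ be the set of all seeds. Suppose that $k_1,\dots,k_t$ are fixed, where $t<n$, and that on an event $\Omega_{t-1}$ the points $x^1,\dots,x^t$ do not depend on the remaining indices. The coordinates of $x^t\in\ell_2$ tend to zero. We can therefore choose $k_{t+1}>k_t$ so large that

$$\Omega_t=\Omega_{t-1}\cap\{|x^t_k|<sr\text{ for all }k\ge k_{t+1}\}$$

has probability at least $\mathbb P(\Omega_{t-1})-1/(100n)$. On $\Omega_t$, property (c) with $i=t+1$ shows that the germ of $f$ at $x^t$ depends only on $k_1,\dots,k_{t+1}$. The same then holds for $x^{t+1}$, and the induction continues.

The event $\Omega_{n-1}$ has probability at least $0.99$, and on it (3.15) applies to $x^1,\dots,x^{n-1}$. This proves the assertion with (3.14).

It remains to choose the node. For $\kappa\le2$, use Proposition 3.3 with $\varepsilon$ a small absolute multiple of $\kappa-1$. Then $\beta\ge c(\kappa-1)$ and $B\mu^4\le C$.

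For $\kappa$ above a large absolute constant $\kappa_1$, use Proposition 3.4 with $\varepsilon=\kappa^{-1/(2C_1)}$. Then $\mu^2=\kappa$, $B\le\kappa$ and $\beta\ge1-6\varepsilon\ge1-\kappa^{-c}$.

For $2<\kappa\le\kappa_1$, use the node already chosen for $\kappa=2$. Decrease $c$ until $1-\kappa_1^{-c}$ is at most its exponent $\beta$, and increase $C$ if necessary. ■

**4. Convergence analysis.** We now prove the right-hand inequalities in (1.4) and (1.5), for an arbitrary $\omega$. Throughout, $\Lambda\ge1$; when the initial residual is smaller, ordinary continuation needs at most four steps.

THEOREM 4.1. *Let $X,Y$ be Banach spaces and $G\equiv0$. Suppose that* (H0)–(H2) *hold with $1<\kappa\le2$. Then the Newton ball can be reached with at most $C(1+\log\Lambda)\Lambda^{160(\kappa-1)}$ evaluations.*

*Proof.* Rescale so that $M=1$, and put $\varepsilon=\kappa-1$. If $\varepsilon>1/80$, ordinary continuation suffices. Otherwise let $k=\lfloor1/(80\varepsilon)\rfloor\ge1/(160\varepsilon)$.

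We define a procedure $P_j(x,b)$ which divides $\|f(x)-b\|$ by at least $4$, provided $\|f(x)-b\|\le2^{kj}\rho$. The procedure $P_0$ makes two steps (2.2). For $j\ge1$, the procedure $P_j$ performs the following twice:

$$e:=b-f(x),\qquad\xi:=P_{j-1}\big(x,f(x)+2^{-k}e\big)-x,\qquad x:=x+2^k\xi.$$

By induction, $\|f(x+\xi)-f(x)-2^{-k}e\|\le2^{-k}\|e\|/4$, and so $\|\xi\|\le\frac54\,2^{-k}\|e\|$. Lemma 2.2 gives

$$\|f(x+2^k\xi)-b\|\le(1/4+20k\varepsilon)\|e\|\le\|e\|/2.$$

Thus $P_j$ has the stated property.

Its number of new evaluations satisfies $T_0=2$ and $T_j\le2T_{j-1}+2$, so $T_j\le4\cdot2^j$. For the least $j$ with $2^{kj}\ge4\Lambda$ we have $2^j\le8\Lambda^{160\varepsilon}$. Applying $P_j(\cdot,0)$ at most $\lceil\log_4(4\Lambda)\rceil$ times reaches the ball. ■

For large $\kappa$ extrapolation can fail, but a failure forces the solution path to turn.

THEOREM 4.2. *Let $X$ be a Hilbert space and $Y$ a Banach space. Suppose that* (H0)–(H2) *hold. Then the Newton ball for* (1.1) *can be reached with at most $80\,\Lambda^{1-1/(2560\kappa^2)}$ evaluations. The method solves linearized inclusions* (2.2) *and the feasibility problems* (4.1) *on the graph of $G$.*

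*Proof.* We define a procedure $S_j(a,b;x,y)$ for data with $\|a-b\|\le d:=2^j\rho$, $y\in F(x)$ and $\|y-a\|\le\rho$. It returns a point of $\operatorname{gph}F$ whose second component is within $\rho$ of $b$.

The procedure $S_0$ is one step (2.2). For $j\ge1$, put $a_1=(a+b)/2$ and $(x_1,y_1)=S_{j-1}(a,a_1;x,y)$. If $j\ge2$, evaluate $f$ at $\hat x=2x_1-x$, and look for $x_2$ and $z\in G(x_2)$ with

$$\|x_2-\hat x\|\le d/(8K),\qquad\|f(\hat x)+z-b\|\le d/8. \tag{4.1}$$

For $G\equiv0$ this is a test of the residual at $\hat x$. There are two cases.

- If such a pair exists, then $y_2=f(x_2)+z\in F(x_2)$ is within $d/4$ of $b$. Return $S_{j-2}(y_2,b;x_2,y_2)$.
- Otherwise, or if $j=1$, return $S_{j-1}(a_1,b;x_1,y_1)$.

Let $T$ be the number of new evaluations in a call, plus $2$. It is at most the sum of the corresponding numbers for the two subcalls. In particular, $T\le3\cdot2^j$. Put

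$$V=\frac{g(b)-g(a)}{Md},\qquad\tau=\frac1{(16\kappa)^2},\qquad\gamma=2\Big(1-\frac{\tau}{10}\Big).$$

Then $\|V\|\le1$. We prove by induction that

$$T\le\gamma^j(10-\|V\|^2). \tag{4.2}$$

If $2^j<48\kappa$, then $(1-\tau/10)^j\ge1-j\tau/10\ge1/3$, and (4.2) follows from $T\le3\cdot2^j$. So let $2^j\ge48\kappa$. If (4.1) is solvable, then, since $\gamma\ge1.8$,

$$T\le10(\gamma^{j-1}+\gamma^{j-2})\le9\gamma^j.$$

If (4.1) is not solvable, then $\|\hat x-g(b)\|>d/(8K)$, since otherwise $x_2=g(b)$ and $z=b-f(x_2)$ would solve it. Also

$$\|\hat x-2g(a_1)+g(a)\|\le3M\rho\le d/(16K).$$

Let $V',V''$ be the vectors associated with the two subcalls. Then $V=(V'+V'')/2$, and the last two estimates give $\|V'-V''\|/2\ge1/(16\kappa)$. By the parallelogram law,

$$T\le\gamma^{j-1}(20-\|V'\|^2-\|V''\|^2)\le2\gamma^{j-1}(10-\|V\|^2-\tau)\le\gamma^j(10-\|V\|^2).$$

This proves (4.2). Now call $S_j(y_0,0;x_0,y_0)$ with $4\Lambda\le2^j<8\Lambda$. Since $\gamma\le2^{1-\tau/10}$, we get $T\le80\Lambda^{1-\tau/10}$. ■

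REMARK 4.3. The exponents in Theorem 3.1 are not tied to the Lipschitz condition. Let $\omega\ge0$ be concave and nondecreasing, with $\omega(t_1)\ge2\kappa$ for some $t_1>0$. If $f\in\mathcal E(\kappa,\Lambda)$ and $s=t_1/(8\kappa)$, then the derivative of $sf(\cdot/s)$ has modulus at most $2\kappa\min\{t/t_1,1\}\le\omega(t)$. So the same exponents hold for each such $\omega$ admitting a radius $\delta$, with constant factors depending on $\omega$ and $\kappa$. This includes every Hölder condition of positive exponent.

REMARK 4.4. The proof of Theorem 3.1 is unchanged if each $x^t$ is replaced by a finite set of points. Thus it also bounds the number of rounds of a parallel method. For deterministic sequential methods, $\ell_2$ can be replaced by $\mathbb R^{2n}$: instead of $e_{k_{t+1}}$, choose a unit vector orthogonal to the earlier directions and to $x^1,\dots,x^t$.
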